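# A Short Proof that the Static Stochastic Ground Holding Problem is Dual Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The static stochastic ground holding model of Ball, Hoffman, Odoni and Rifkin plans arrivals at one airport against a finite set of capacity scenarios. Their main theorem states that the transpose of its constraint matrix is a network matrix. In this note, we prove the theorem directly from the definition, for any number of periods and scenarios. The proof rests on one observation: the left side of every constraint is a difference of two cumulative flight counts. The same observation gives total unimodularity and the associated min-cost flow problem. For integer demands and capacities, the linear programming relaxation is therefore integral.

## 1 Introduction

When bad weather threatens the arrival capacity of an airport, traffic managers delay some inbound flights before departure, since waiting is cheaper on the ground than in the air. They must act before the capacity is known. The static stochastic ground holding problem asks for the plan, fixed in advance, with the least expected delay cost.

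In [1], Richetta and Odoni formulate this problem with capacity scenarios. In [2], Ball, Hoffman, Odoni and Rifkin give a smaller model and show that it is dual network (see [3] for the journal version). The argument in [2] is a sketch. It exhibits a tree for two periods and two scenarios, traces one row of the matrix through that tree, and leaves the other rows and the general case to the reader. For a formal proof it refers to a matrix transformation in Hoffman's thesis [4].

Among later work, Kotnyek and Richetta [5] prove integrality for the model of [1] under marginally nondecreasing ground holding costs. Kong, Schaefer and Ahmed [6] give sufficient conditions for a stochastic program to be totally unimodular. Both properties are weaker than being dual network.

The contribution of this note is a complete proof of the theorem of [2] in two paragraphs. It reverses the order of the original argument, in which a tree is designed and verified and then used to transform the problem. We begin with the cumulative flight counts. Their definitions already form a tree, and any difference of two counts is automatically a path in it. This simplifies the argument in three ways. First, no path is traced and no matrix is transformed: the only calculations are two subtractions. Second, the general case, the first and last periods, and the slack variables are all covered at once. Third, the flow problem can be read off from the counts, and total unimodularity follows without appeal to the theory of network matrices.

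The ingredients are classical. Cumulative counts are a standard tool in queueing (Newell [7]), and Bertsimas and Stock Patterson [8] use cumulative variables for individual flights. Conforti, Di Summa, Eisenbrand and Wolsey [9] use similar substitutions to expose dual network structure in sets arising from lot-sizing. The link between tree paths and potential differences, and the determinant argument in Corollary 3.2, are textbook material (see [10], Chapter 19). We do not claim a new tree or a new flow problem, as both are due to [2] and [4]. Our comparison is with the text of [2] and its description of [4]; we have not examined the proofs in [3] and [4] themselves.

Section 2 recalls the model, and Section 3 contains the proofs. Section 4 relates them to the example of [2], and Section 5 concludes.

## 2 Model Formulation

There are $T \ge 1$ planning periods, a closing period $T+1$, and $Q \ge 1$ scenarios. The demand in period $t$ is $D_t \ge 0$. Scenario $q$ has probability $p_q$ and capacity $M_{q,t} \ge 0$ in period $t$, and $M_{q,T+1}$ is at least the total demand. A period of delay costs $c_g > 0$ on the ground and $c_a > 0$ in the air.

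The variable $A_t$ counts the arrivals planned for period $t$. The variables $G_t$ and $W_{q,t}$ count the flights carried over from period $t$ on the ground and, in scenario $q$, in the air. With slack variables $S_{q,t}$ for unused capacity, the model of [2] is

$$(SGHP) \qquad \min \ \sum_{t=1}^{T} c_g G_t + \sum_{q=1}^{Q}\sum_{t=1}^{T} c_a p_q W_{q,t} \tag{1}$$

subject to, for $1 \le t \le T+1$ and $1 \le q \le Q$,

$$A_t - G_{t-1} + G_t = D_t, \tag{2}$$

$$-W_{q,t-1} + W_{q,t} - A_t - S_{q,t} = -M_{q,t}, \tag{3}$$

$$A_t,\ G_t,\ W_{q,t} \in \mathbb{Z}_+, \qquad S_{q,t} \ge 0. \tag{4}$$

The symbols $G_0$, $G_{T+1}$, $W_{q,0}$ and $W_{q,T+1}$ are not variables and stand for $0$.

Let $\mathbf{A}$ be the coefficient matrix of (2) and (3), and let $n$ be its number of columns. Any of the constraints (3) may instead be written as a $\ge$ inequality, in which case its $S_{q,t}$ also stands for $0$. The results below hold for every such choice.

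## 3 Theoretical Results

The *characteristic vector* of a path in a directed tree has entry $+1$ on the arcs traversed forward, $-1$ on the arcs traversed backward, and $0$ elsewhere. A matrix is a *network matrix* (Tutte [11]) if its rows can be matched one-to-one with the arcs of a directed tree so that every column is the characteristic vector of a path. For $\mathbf{A}^{\mathsf T}$, this means that the variables are the arcs and the constraints are paths.

**Theorem 3.1** (Ball, Hoffman, Odoni and Rifkin) *For all $T$ and $Q$, the transpose $\mathbf{A}^{\mathsf T}$ of the constraint matrix of $(SGHP)$ is a network matrix.*

PROOF: Treat the variables as indeterminates. Starting from $a_0 = g_0 = w_{q,0} = 0$, define linear forms, the *counts*, for $t = 1, \dots, T+1$ and all $q$ by

$$a_t = a_{t-1} + A_t, \qquad g_t = a_t + G_t, \qquad w_{q,t} = a_t - W_{q,t}, \qquad s_{q,t} = w_{q,t} + S_{q,t}. \tag{5}$$

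Take the distinct forms as nodes, so that a symbol standing for $0$ produces no new node. Each variable $x$ is used exactly once in (5), to make a form $u \pm x$ from an earlier form $u$. This form is new, since no earlier one contains $x$. Join the two by an arc labeled $x$, directed so that head minus tail equals $x$. Each such step adds a leaf, so we obtain a directed tree $R$ with one arc per variable.

Along the path in $R$ from a node $u$ to a node $v$, the signed labels telescope to $v-u$. Hence the coefficient vector of $v-u$ is the characteristic vector of that path. By (5), the left sides of (2) and (3) are

$$g_t - g_{t-1} \qquad\text{and}\qquad w_{q,t-1} - s_{q,t}, \tag{6}$$

so every row of $\mathbf{A}$ is such a vector. □

The counts have a direct meaning. By the end of period $t$, $g_t$ flights were originally due, $a_t$ are planned to have arrived, and $w_{q,t}$ have landed in scenario $q$. The count $s_{q,t}$ adds the unused capacity of period $t$ to these landings.

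**Corollary 3.2** *The matrix $\mathbf{A}$ is totally unimodular. If the demands and capacities are integers, every vertex of the LP relaxation of $(SGHP)$ is integral. If, in addition, the costs and probabilities are rational, $(SGHP)$ can be solved in polynomial time.*

PROOF: Call a row a *difference row* if it has at most one $+1$, at most one $-1$, and zeros elsewhere. A square matrix of difference rows has determinant $0$ or $\pm1$. Indeed, if some row has exactly one nonzero entry, we expand along it and use induction; otherwise all row sums vanish.

List the $n$ variables in a vector $x$, and the $n$ nonzero nodes in a vector $z$, in the order in which (5) introduces them. Then $x = Nz$, where $N$ is triangular with diagonal entries $\pm1$, so the entries of $z$ are a basis of the linear forms. By (5) and (6), all rows of $N$ and of $\mathbf{A}N$ are difference rows.

Given a square submatrix $B$ of $\mathbf{A}$, form an $n \times n$ matrix $C$ from the rows of $\mathbf{A}$ that meet $B$ and one unit row for each column outside $B$. Every row of $CN$ is a row of $\mathbf{A}N$ or of $N$, so

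$$|\det B| = |\det C| = |\det (CN)| \in \{0,1\}.$$

Integrality of the vertices follows by Cramer's rule. The relaxation is feasible (hold every flight on the ground until period $T+1$), lies in the nonnegative orthant and has nonnegative cost. It therefore has an optimal vertex. An optimal vertex of a rational linear program can be found in polynomial time ([10], Chapters 13 and 14). □

The counts also give the flow problem. Put $d_t = D_1 + \dots + D_t$. By (6), the constraints (2) say exactly that $g_t = d_t$ for all $t$. In the unknowns $a_t$ and $w_{q,t}$, $1 \le t \le T$, the relaxation thus becomes

$$\min \ \sum_{t=1}^{T} c_g (d_t - a_t) + \sum_{q=1}^{Q}\sum_{t=1}^{T} c_a p_q (a_t - w_{q,t})$$

subject to, for all $q$,

$$
\begin{aligned}
& a_{t-1} \le a_t, \qquad w_{q,t} - w_{q,t-1} \le M_{q,t} && (1 \le t \le T+1),\\
& w_{q,t} \le a_t \le d_t && (1 \le t \le T),
\end{aligned}
$$

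where $a_0 = w_{q,0} = 0$ and $a_{T+1} = w_{q,T+1} = d_{T+1}$ are constants.

Each constraint has the form $v - u \le b$, where $u$ and $v$ are unknowns or $0$. Its dual variable is a nonnegative flow on an arc from $u$ to $v$ with unit cost $b$. The dual constraints require the net outflow at each unknown to equal its objective coefficient. Up to a sign and an additive constant, the dual is therefore a min-cost flow problem on $(Q+1)T+1$ nodes. Each node $a_t$ has net supply $c_a - c_g$, each node $w_{q,t}$ has demand $c_a p_q$, and node $0$ supplies the balance $Tc_g$.

## 4 Example

The case illustrated in [2] is $T = Q = 2$. With all six slack variables there are 15 variables, and $R$ has the 16 nodes stated there. The matrix displayed in [2] omits the two slack columns of the closing period; for that matrix, (5) gives a tree on 14 nodes.

The row traced in [2] is constraint (3) for $q=1$ and $t=2$. In terms of the counts, its left side is

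$$
\begin{aligned}
w_{1,1} - s_{1,2} &= (w_{1,2} - s_{1,2}) + (a_2 - w_{1,2}) + (a_1 - a_2) + (w_{1,1} - a_1)\\
&= -S_{1,2} + W_{1,2} - A_2 - W_{1,1}.
\end{aligned}
$$

This recovers the path given in [2], with the same order and orientations.

## 5 Conclusion

The static stochastic ground holding model is dual network because each variable creates one cumulative count and each constraint compares two counts. A variable $A_t$ appears in every scenario, which spoils the node-arc incidence form of the primal. It causes no difficulty here, because the counts of all scenarios are measured from the same $a_t$.

The proof also identifies inequalities that can be added to the model without affecting Theorem 3.1, namely all bounds on a difference of two counts. Examples are:

- a limit on the planned arrivals $a_t - a_{t'}$ in a window of consecutive periods;
- a limit on the total number of delayed flights, $G_t + W_{q,t} = g_t - w_{q,t}$, in a given period and scenario.
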